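\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\trace}{\mathsf{Tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Statistical Guarantees for the Nystr\"om Method\\ Without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression can be accelerated by keeping only a few columns of the kernel matrix. El Alaoui and Mahoney showed that this barely increases the risk if the columns are drawn according to their \emph{ridge leverage scores} and their number exceeds the \emph{effective dimensionality} by a logarithmic factor. Their proof, and the later simplifications known to us, depend on a matrix concentration inequality. We give a self-contained proof of about a page that uses none. Its probabilistic part is a coupon collector argument: one nonnegative number shrinks in expectation by a fixed factor at every draw, and Markov's inequality finishes the proof. The theorem is recovered in full, with better constants and without its lower bound on the regularization parameter. The guarantee for their fast approximation of the scores follows as well.
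\end{abstract}

\section{Introduction}

We study the loss in prediction accuracy incurred when an $n\times n$ kernel matrix $K$ is replaced by a Nystr\"om approximation $L$ built from $p$ random columns. Bach \cite{bach} analyzed this loss for uniform sampling. El Alaoui and Mahoney \cite[Theorem 3]{am} then proved that, under sampling by ridge leverage scores, $p=O(\deff\log n)$ columns keep the risk of kernel ridge regression within a factor $(1+2\epsilon)^2$ of its original value. Here $\deff$ is the effective dimensionality at $\epsilon$ times the regularization parameter $\lambda$. Our goal is a simpler proof of this theorem.

To see what can be removed, recall how the existing proofs go. The argument of \cite{am} reweights the sampled columns and applies the matrix Bernstein inequality to control a regularized version of $L$. Returning to $L$ takes a differentiation of the bias, a second use of matrix Bernstein, and a lower bound on $\lambda$. The simplest proof we know is that of Musco and Musco \cite{mm}, written for a scheme that keeps each column independently; Rudi et al.\ \cite{rcr} argue similarly for random design. It treats $L$ as a projection, which removes the detour and the condition on $\lambda$, and it improves $\log n$ to $\log\deff$. Its core is still a matrix Bernstein bound for a reweighted sum \cite[Lemma 11]{mm}, and the standard proof of that bound uses the matrix Laplace transform and Lieb's concavity theorem \cite{tropp}. There are more elementary routes to general norm bounds, through symmetrization and high trace moments \cite{tropp-elem}, but these are substantial arguments of their own.

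In this paper we dispense with the reweighted sum. The matrix $L$ depends only on the span of the sampled feature vectors, so it is enough to show that no important direction is orthogonal to all of them. We measure the important directions that remain by the total excess over $1/4$ of the eigenvalues of a quadratic form on the orthogonal complement. Two lines of computation show that each draw removes, on average, at least a fraction $1/(4\deff)$ of this excess. This replaces both the matrix Bernstein inequality and the verification of its hypotheses. The only results we take for granted are the spectral theorem, the Courant--Fischer principle and Markov's inequality.

The closest technique comes from recent work on a different, adaptive algorithm, randomly pivoted Cholesky. Epperly \cite{epperly} and Fang et al.\ \cite{fang} bound its spectral error by following the trace of a convex function of the residual, and \cite{fang} takes this function to be a spectral cutoff. Our one-step estimate is a counterpart of their trace inequality for independent draws (see Section \ref{sec:tail}). What we add is the observation that, for ridge leverage sampling, a piecewise linear cutoff applied to $K(K+n\lambda\epsilon I)^{-1}$ gives a recursion that closes by itself and yields the whole theorem. The deterministic part of our proof is known, and is included for completeness.

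\section{Preliminaries and notation}

Let $K\in\R^{n\times n}$ be the kernel matrix of $n$ fixed design points. We only use that $K$ is positive semi-definite and nonzero, and we write $\sigma_n$ for its smallest eigenvalue. The observations are $y=f^*+\sigma\xi$, where $f^*\in\R^n$ lists the values of the regression function and $\xi$ is a standard normal vector. For $\lambda>0$ and a matrix $G\succeq0$, the ridge estimator is $\hat f_G=G(G+n\lambda I)^{-1}y$. Expanding the square, its risk is
\begin{equation}\label{decomp}
\risk(\hat f_G):=\frac1n\ex_\xi\|\hat f_G-f^*\|^2
=\underbrace{n\lambda^2\|(G+n\lambda I)^{-1}f^*\|^2}_{\mathrm{bias}(G)^2}
+\underbrace{\frac{\sigma^2}{n}\trace\big(G^2(G+n\lambda I)^{-2}\big)}_{\mathrm{variance}(G)} .
\end{equation}
A sketching matrix $S\in\R^{n\times p}$ defines the Nystr\"om approximation
\[
L=KS(S^\top KS)^\dagger S^\top K .
\]
Sampling the columns $i_1,\dots,i_p$ corresponds to $S=[e_{i_1},\dots,e_{i_p}]$. Giving these columns nonzero weights, as in \cite{am}, does not change $L$ (see \eqref{proj}).

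The next section states a deterministic condition under which the risk is preserved (Theorem \ref{struct}) and a bound on the probability that it fails (Theorem \ref{tail}), and then combines them. The proofs are in the appendix; Appendices A--C form the complete proof of the main result.

\section{Revisiting the risk bound}

\subsection{A structural result}

The first statement holds for any $S$, and involves only the directions that the sketch does not see.

\begin{thm}\label{struct}
Let $\lambda,\epsilon>0$ and $M=K(K+n\lambda\epsilon I)^{-1}$. Suppose that
\begin{equation}\label{cond}
z^\top Mz\le\tfrac12\|z\|^2\qquad\text{whenever}\quad S^\top M^{1/2}z=0 .
\end{equation}
Then
\begin{equation}\label{concl}
0\preceq K-L\preceq n\lambda\epsilon I\qquad\text{and}\qquad
\risk(\hat f_L)\le(1+\epsilon)^2\,\risk(\hat f_K).
\end{equation}
\end{thm}

The first conclusion comes from the projection argument of \cite{mm,rcr}, which starts from a formula for $K-L$ used by Gittens and Mahoney \cite{gm}. The second comes from the monotonicity of the variance and a resolvent identity, both used in \cite{am}, where the latter step is credited to Bach. The earlier proofs obtain \eqref{cond} from a stronger property, such as $M-M^{1/2}SS^\top M^{1/2}\preceq\frac12I$ for a suitably weighted $S$. We will prove \eqref{cond} directly.

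\subsection{A tail bound on the directions missed by a sample}\label{sec:tail}

All of the probability in the proof is contained in the next statement.

\begin{thm}\label{tail}
Let $\psi_1,\dots,\psi_n\in\R^n$, $M=\sum_i\psi_i\psi_i^\top$ and $D>0$. Draw $i_1,\dots,i_p$ independently from a distribution $(p_i)$ such that $p_i\ge\|\psi_i\|^2/D$ for all $i$. Then, with probability at least
\[
1-4\,\trace(M)\,e^{-p/(4D)},
\]
every $z$ orthogonal to $\psi_{i_1},\dots,\psi_{i_p}$ satisfies $z^\top Mz\le\frac12\|z\|^2$.
\end{thm}

\noindent\textbf{Remarks:} 1. The proof restricts the quadratic form of $M$ to the orthogonal complement of the vectors drawn so far, and follows $\sum_j(m_j-\frac14)_+$, where the $m_j$ are the eigenvalues of the restriction. Small eigenvalues are removed slowly by the sampling, but they are harmless. Leaving them out of the sum is what makes the decay geometric.

2. For randomly pivoted Cholesky, consecutive residuals $C$ and $C'$ satisfy
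\[
\ex\big[\trace\,h(C')\mid C\big]\le\trace\,h(C)-\trace\big(C\,h(C)\big)/\trace(C)
\]
for every convex $h\ge0$ with $h(0)=0$. This is \cite[Lemma 3.3]{fang}, where the matrix case is attributed to \cite[Lemma 4.2]{epperly}. In \cite{fang} it is combined with moment estimates and a separate tail bound on $\trace(C)$. Our estimates \eqref{step} and \eqref{avg} have the same form, with $h(s)=(s-\frac14)_+$ and the constant $D$ in the denominator. We prove them from scratch and need neither additional ingredient.

\subsection{Leverage scores as squared lengths}

\begin{definition}[\cite{am}]
For $\gamma>0$, the $\gamma$-ridge leverage scores $l_1(\gamma),\dots,l_n(\gamma)$ are the diagonal entries of $K(K+n\gamma I)^{-1}$. Given $\lambda,\epsilon>0$, the effective dimensionality is $\deff=\sum_il_i(\lambda\epsilon)$.
\end{definition}

These scores link the two theorems above. If $M$ is the matrix of Theorem \ref{struct} and $\psi_i=M^{1/2}e_i$, then
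\begin{equation}\label{psi}
\sum_i\psi_i\psi_i^\top=M,\qquad\|\psi_i\|^2=l_i(\lambda\epsilon),\qquad\trace(M)=\deff\le n .
\end{equation}

\subsection{Main statistical result: the risk under ridge leverage sampling}

\begin{thm}\label{main}
Let $\lambda,\epsilon>0$, $\beta\in(0,1]$ and $\rho\in(0,1)$. Form $L$ from $p$ columns drawn independently, with replacement, from a distribution such that $p_i\ge\beta\,l_i(\lambda\epsilon)/\deff$ for all $i$. If
\begin{equation}\label{size}
p\ge\frac{4\deff}{\beta}\log\Big(\frac{4\deff}{\rho}\Big),
\end{equation}
then with probability at least $1-\rho$ we have $0\preceq K-L\preceq n\lambda\epsilon I$ and
\[
\risk(\hat f_L)\le(1+\epsilon)^2\,\risk(\hat f_K).
\]
In particular, this holds if $n\ge2$, $\rho<1/2$ and $p\ge8\big(\frac{\deff}{\beta}+\frac16\big)\log\big(\frac n\rho\big)$.
\end{thm}

Theorem 3 of \cite{am} makes the assumptions of the last sentence, adds a lower bound on $\lambda$, and concludes that $\risk(\hat f_L)\le(1+2\epsilon)^2\risk(\hat f_K)$ with probability at least $1-2\rho$. It is therefore contained in Theorem \ref{main}, constants included.

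\subsection{An algorithmic consequence: approximating the scores}

The fast algorithm of \cite{am} samples columns proportionally to the diagonal of $K$ and returns, in time $O(np^2)$, the diagonal entries $\tilde l_i$ of $L(L+n\lambda I)^{-1}$. Its guarantee \cite[Theorem 4]{am} follows from Theorem \ref{main}, with $\epsilon$ in place of $2\epsilon$ in the additive bound.

\begin{thm}\label{scores}
Let $\lambda,\epsilon>0$, $\rho\in(0,1)$ and $p_i=K_{ii}/\trace(K)$. If $p\ge8\frac{\trace(K)}{n\lambda\epsilon}\log\big(\frac n\rho\big)$, then with probability at least $1-\rho$, for all $i$,
\[
l_i(\lambda)-\epsilon\le\tilde l_i\le l_i(\lambda)\qquad\text{and}\qquad
\tilde l_i\ge\frac{\sigma_n-n\lambda\epsilon}{\sigma_n+n\lambda\epsilon}\,l_i(\lambda).
\]
\end{thm}

\section{An example}

The case $K=\kappa I$ with $\kappa>n\lambda\epsilon$ explains the analogy with coupon collecting. Here $M=mI$ with $\frac12<m<1$, the scores are uniform, and $\deff=mn$. The quantity followed in the proof of Theorem \ref{tail} is $m-\frac14$ times the number of columns not yet drawn, and \eqref{cond} says that this number is zero.

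The example also shows that independent sampling needs the logarithm in \eqref{size}. Take $f^*=(c,\dots,c)$. By \eqref{decomp}, $\risk(\hat f_K)\le c^2(n\lambda/\kappa)^2+\sigma^2$, while a single missing column forces $\risk(\hat f_L)\ge c^2/n$. For large $\kappa$ and $c$, the risk bound thus requires every column, and collecting them takes on the order of $\deff\log\deff$ draws.

\section{Conclusion}

The statistical guarantee for ridge leverage sampling follows from the expected decrease of a single scalar, because it concerns only the span of the sample. For the same reason, our argument says nothing about objects that depend on the sampling weights, such as the approximate matrix products and the regularized approximation that serve as intermediate steps in \cite{am}. It would be interesting to know whether those can be handled by an equally short argument.

\appendix

\section{Proof of Theorem \ref{struct}}

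\paragraph{The residual.}
Put $\mu=n\lambda\epsilon$ and $R=K^{1/2}S$. Since $R(R^\top R)^\dagger R^\top$ is the orthogonal projector onto the range of $R$,
\begin{equation}\label{proj}
K-L=K^{1/2}QK^{1/2},\qquad Q=\text{the orthogonal projector onto }\ker(S^\top K^{1/2}).
\end{equation}
In particular $0\preceq L\preceq K$. Given $v\in\ker(S^\top K^{1/2})$, let $z=(K+\mu I)^{1/2}v$. Then $M^{1/2}z=K^{1/2}v$, so \eqref{cond} applies to $z$ and reads
\[
v^\top Kv\le\tfrac12\big(v^\top Kv+\mu\|v\|^2\big),\qquad\text{that is,}\qquad\|K^{1/2}v\|^2\le\mu\|v\|^2 .
\]
Hence $\|K-L\|_\op=\|K^{1/2}Q\|_\op^2\le\mu$.

\paragraph{The risk.}
In the identity
\[
(L+n\lambda I)^{-1}f^*=\big[I+(L+n\lambda I)^{-1}(K-L)\big](K+n\lambda I)^{-1}f^*,
\]
the bracket has operator norm at most $1+\mu/(n\lambda)=1+\epsilon$. So $\mathrm{bias}(L)\le(1+\epsilon)\,\mathrm{bias}(K)$. The variance in \eqref{decomp} is $\sigma^2/n$ times the sum of the increasing function $s\mapsto s^2/(s+n\lambda)^2$ over the eigenvalues of $G$. Since $L\preceq K$, the Courant--Fischer principle bounds each eigenvalue of $L$ by the corresponding eigenvalue of $K$. So $\mathrm{variance}(L)\le\mathrm{variance}(K)$, and the risk bound follows from \eqref{decomp}.\qed

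\section{Proof of Theorem \ref{tail}}

Let $A=M-\frac14I$. For $0\le t\le p$, let $V_t$ be the orthogonal complement of $\psi_{i_1},\dots,\psi_{i_t}$, with $V_0=\R^n$. Choose an orthonormal basis $(v_j)$ of $V_t$ that diagonalizes the quadratic form of $A$ on $V_t$, put $a_j=v_j^\top Av_j$, and keep the positive part:
\[
H_t=\sum_{j:\,a_j>0}a_jv_jv_j^\top\succeq0 .
\]
This matrix depends only on the first $t$ draws, and it has two properties:
\begin{enumerate}
\item[(a)] $z^\top Az\le z^\top H_tz$ for $z\in V_t$, because only nonpositive terms were dropped;
\item[(b)] $\trace(H_tM)\ge\frac14\trace(H_t)$, because the difference is $\trace(H_tA)=\sum_{a_j>0}a_j^2$.
\end{enumerate}

\paragraph{One draw.}
Let $u_i=\psi_i/\|\psi_i\|$, with $u_i=0$ if $\psi_i=0$. Fix the first $t$ draws and suppose that $i_{t+1}=i$. The orthonormal vectors $w_j$ that make up $H_{t+1}$ lie in $V_t$ and are orthogonal to $u_i$. Therefore
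\begin{equation}\label{step}
\trace(H_{t+1})=\sum_jw_j^\top Aw_j\le\sum_jw_j^\top H_tw_j\le\trace(H_t)-u_i^\top H_tu_i .
\end{equation}
The first inequality is (a). The second holds because $H_t\succeq0$ and $u_iu_i^\top+\sum_jw_jw_j^\top\preceq I$. By $p_i\ge\|\psi_i\|^2/D$ and (b), the subtracted term has mean
\begin{equation}\label{avg}
\sum_ip_i\,u_i^\top H_tu_i\ge\frac1D\sum_i\psi_i^\top H_t\psi_i=\frac{\trace(H_tM)}{D}\ge\frac{\trace(H_t)}{4D}.
\end{equation}

\paragraph{All draws.}
Together, \eqref{step} and \eqref{avg} give
\[
\ex\,\trace(H_{t+1})\le\Big(1-\frac1{4D}\Big)\ex\,\trace(H_t)\le e^{-1/(4D)}\,\ex\,\trace(H_t).
\]
Since $\trace(H_0)\le\trace(M)$, we get $\ex\,\trace(H_p)\le\trace(M)e^{-p/(4D)}$. By Markov's inequality, $\trace(H_p)\le\frac14$ except with probability at most $4\,\trace(M)e^{-p/(4D)}$. In that case $H_p\preceq\frac14I$, and for every $z\in V_p$ property (a) gives $z^\top Mz\le\frac14\|z\|^2+z^\top H_pz\le\frac12\|z\|^2$.\qed

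\section{Proof of Theorem \ref{main}}

By \eqref{psi}, Theorem \ref{tail} applies to the vectors $\psi_i=M^{1/2}e_i$ with $D=\deff/\beta$. The equation $S^\top M^{1/2}z=0$ says that $z$ is orthogonal to $\psi_{i_1},\dots,\psi_{i_p}$. So \eqref{cond} fails with probability at most $4\deff\,e^{-\beta p/(4\deff)}$, which is at most $\rho$ by \eqref{size}. Theorem \ref{struct} gives the conclusion.

If $n\ge2$ and $\rho<1/2$, then $4\le n/\rho$. Since $\deff\le n$, we have $4\deff/\rho\le(n/\rho)^2$, so $p\ge8(\deff/\beta)\log(n/\rho)$ already implies \eqref{size}.\qed

\section{Proof of Theorem \ref{scores}}

\paragraph{The residual.}
Put $\mu=n\lambda\epsilon$ and $D=\trace(K)/\mu$, so that $p\ge8D\log(n/\rho)$. We claim that $0\preceq K-L\preceq\mu I$ with probability at least $1-\rho$. From $K(K+\mu I)^{-1}\preceq K/\mu$ we get $p_i\ge l_i(\lambda\epsilon)/D$ and $\deff\le D$. If $n\ge4$, then $4\deff/\rho\le(n/\rho)^2$, and the claim is Theorem \ref{main} with $\beta=\deff/D$.

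If $n\le3$, each index with $K_{ii}>\mu/n$ is missed with probability at most $e^{-p/(nD)}\le\rho/n$. By \eqref{proj}, $K-L$ is positive semi-definite, and its $i$-th diagonal entry is at most $K_{ii}$ and vanishes if $i$ is drawn. So $\trace(K-L)\le\mu$ with probability at least $1-\rho$, and the claim holds again.

\paragraph{The scores.}
We work on this event. The map $g(G)=G(G+n\lambda I)^{-1}=I-n\lambda(G+n\lambda I)^{-1}$ preserves the semi-definite order, because inversion reverses it. Hence $0\le\tilde l_i\le l_i(\lambda)$. The matrix
\[
g(K)-g(L)=n\lambda\,(L+n\lambda I)^{-1}(K-L)(K+n\lambda I)^{-1}
\]
has operator norm at most $\mu/(n\lambda)=\epsilon$, which gives the additive bound. The multiplicative bound is trivial if $\sigma_n\le\mu$. Otherwise let $\theta=1-\mu/\sigma_n\in(0,1)$. Then $L\succeq K-\mu I\succeq\theta K$, so $g(L)\succeq g(\theta K)\succeq\theta g(K)$. Taking diagonal entries and using $\theta\ge(\sigma_n-\mu)/(\sigma_n+\mu)$ finishes the proof.\qed

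\end{document}
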